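\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\newcommand{\opm}{\texttt{OPM}}
\newcommand{\dpm}{\texttt{DPM}}
\newcommand{\screen}{\texttt{Screen}}
\newcommand{\design}{\texttt{Design}}
\newcommand{\moss}{\texttt{Index}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\kl}{\mathrm{kl}}
\newcommand{\LP}{\mathrm{LP}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{The Minimax Regret of Every Polymatroid Semi-Bandit,\\ up to Logarithmic Factors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a polymatroid semi-bandit, an agent repeatedly plays a greedy basis of a known polymatroid and observes the random weights of the items in its support. With $L$ items, rank $K$, and $n$ episodes, the known regret bounds are $O((L/\Delta)\log n)$ and $\tilde O(\sqrt{KLn})$. They are tight on some polymatroids and far from tight on others. We determine the minimax regret of \emph{every} polymatroid at \emph{every} horizon, up to a factor $O(\log^{3/2}L)$ that does not depend on $n$. One algorithm attains this rate, never exceeds $O(\sqrt{KLn})$, and has the optimal coefficient of $\log n$ for every vector of mean weights. The gain over $\sqrt{KLn}$ can be $\sqrt{L/\log L}$. The algorithm is not computationally efficient and its gap-dependent bound is asymptotic. We show that neither the efficiency nor the finite-time gap-dependent bound of the optimistic greedy algorithm can be combined with our minimax guarantee.
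\end{abstract}

\section{Introduction}

Spanning trees, flows, and diverse recommendations can all be optimized by the greedy algorithm, because their feasible solutions are bases of a polymatroid \citep{edmonds70}. \citet{kveton14} introduced the problem of learning such a basis when the weights of the items are unknown. Their optimistic algorithm \opm{} satisfies
\begin{align}
  R(n) \le \sum_{e} \frac{16}{\Delta_{e,\rho(e)}} \log n + O(L^2),
  \qquad
  R(n) \le 8\sqrt{KLn\log n} + O(L^2),
  \label{eq:old}
\end{align}
where $\Delta_{e,\rho(e)}$ is the gap between item $e$ and the lightest strictly heavier item of the optimal basis.

The lower bounds that accompany \eqref{eq:old} are proved on one partition matroid. In a matroid, the agent must take a whole unit of an item to observe it. In a polymatroid, any positive amount suffices, and the amount depends on the items that come earlier in the greedy order. So observations can be nearly free, and a bad basis can be worth playing for what it reveals. The parameters $K$ and $L$ capture none of this. We ask what regret is achievable on a given polymatroid.

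Our answer has three parts. First, we define a complexity $\Gamma_n$ by a static design problem, and prove that the minimax regret $R_n^\ast$ of every polymatroid satisfies
\begin{align}
  \frac{c\,\Gamma_n}{\log(3L)} \le R_n^\ast \le C\sqrt{\log(3L)}\;\Gamma_n
  \qquad \text{for all } n \ge 1.
  \label{eq:main}
\end{align}
This is our main result. The lower bound is where submodularity is needed, and it holds already for independent Bernoulli weights.

Second, we give an algorithm, \emph{Design-based Polymatroid Maximization} (\dpm), that improves the leading terms of both bounds in \eqref{eq:old}. Its regret is $O(\min\{\sqrt{\log(3L)}\,\Gamma_n, \sqrt{KLn}\})$. On each fixed instance it is also at most $(c^\ast + o(1))\log n$. The constant $c^\ast$ is optimal, and it is at least $32$ times smaller than the coefficient in \eqref{eq:old}.

Third, we analyze two examples. In one, the minimax regret grows as $n^{2/3}$ until $n \approx L^3$, and every algorithm that obeys the gap-dependent bound of \opm{} is polynomially suboptimal. In the other, \dpm{} has regret $O(\sqrt{n\log L})$, while every algorithm that makes polynomially many queries to the rank function has regret $\Omega(\sqrt{Ln/\log n})$.

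Throughout, $+$ and $-$ applied to sets mean union and difference. For a vector $v$ and a set $S$, we let $v(S) = \sum_{e\in S} v(e)$, and $v|_S$ equals $v$ on $S$ and zero elsewhere. We put $\|v\|_r = \sum_e r(e)|v(e)|$, $\{w>u\} = \{e : w(e)>u\}$, and $\Lambda = \sqrt{\log(3L)}$. The Bernoulli relative entropy is $\kl$, and $1/\infty = 0$. The letters $c$ and $C$ denote positive universal constants that may change from line to line.

\section{Polymatroids}
\label{sec:polymatroids}

A polymatroid $M = (E,f)$ consists of a set $E$ of $L$ items and a monotone submodular function $f$ with $f(\emptyset) = 0$. Its rank is $K = f(E)$, and $f(e\mid X) = f(X+e) - f(X)$. As in \citet{kveton14}, $f(e) \le 1$ for all $e$. Items with $f(e) = 0$ play no role, so we delete them. The base polyhedron is
\[
  B_M = \{x \ge 0 : x(X) \le f(X) \text{ for all } X \subseteq E,\ x(E) = K\}.
\]
An ordering $e_1,\dots,e_L$ defines the greedy basis $x(e_i) = f(e_i \mid \{e_1,\dots,e_{i-1}\})$. These bases form the set $\Theta$ of vertices of $B_M$, and any ordering by decreasing $w \in \R^L$ attains $h(w) = \max_{x\in B_M}\langle w,x\rangle$ \citep{edmonds70}. Hence $h(w) = \int_0^\infty f(\{w>u\})\,du$ for $w \ge 0$, and the \emph{gap} of $x \in B_M$ is
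\begin{align}
  \Delta_w(x) = h(w) - \langle w,x\rangle = \int_{\R} \big[f(\{w>u\}) - x(\{w>u\})\big]\,du.
  \label{eq:layers}
\end{align}
So $x$ is $w$-optimal exactly when $x(X) = f(X)$ for all level sets $X$ of $w$. We let $d = \max_{x,y\in\Theta}\|x-y\|_1$. All gaps are at most $d$ when $w \in [0,1]^L$.

A vertex $x$ \emph{observes} $e$ if $x(e) > 0$. For each $e$, we fix a vertex $b_e$ whose ordering starts with $e$. It observes $e$. Let
\[
  Z(w) = \{e : f(e \mid \{w > w(e)\}) = 0\}.
\]
Then $e \in Z(w)$ if and only if no $w$-optimal vertex observes $e$. Indeed, an optimal $x$ is tight on $X = \{w > w(e)\}$, so $x(e) \le f(e\mid X)$, and equality holds if $e$ comes first among the items of its weight. For $e \in Z(w)$, we define the \emph{threshold}
\[
  \theta_w(e) = \max\{u : f(e \mid \{w \ge u\}) = 0\} > w(e).
\]

\section{Polymatroid Bandits}

\subsection{Model}

We use the model of \citet{kveton14}. The weights $w_1,w_2,\dots$ are i.i.d. from an unknown distribution $P$ on $[0,1]^L$ with mean $\mu$. The entries of $w_t$ may be dependent. In episode $t$, the agent plays $x_t \in \Theta$ and sees $w_t(e)$ for each $e$ that $x_t$ observes. Its regret is $R(n) = \E\sum_{t\le n}\Delta_\mu(x_t)$, and $T_n(e)$ is the number of times that it observes $e$. The agent knows $M$ and $n$. The minimax regret $R_n^\ast$ is the infimum over algorithms of $\sup_P R(n)$. In a \emph{Bernoulli instance}, the entries of $w_t$ are independent Bernoulli variables.

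\subsection{Complexity Measures}

For demands $(n_e)_{e\in Z(w)}$, consider the covering program
\begin{align}
  \LP(w,(n_e)) = \min\Big\{\sum_{x\in\Theta}\eta_x\Delta_w(x) \;:\; \eta \ge 0,\ \sum_{x : x(e)>0}\eta_x \ge n_e \text{ for all } e \in Z(w)\Big\}.
  \label{eq:lp}
\end{align}
The \emph{gap-dependent complexity} $c^\ast(\mu)$ is its value for $w = \mu$ and $n_e = 1/\kl(\mu(e),\theta_\mu(e))$. It is the form that the program of \citet{graves97} takes in our problem.

A \emph{design} is a distribution $p$ on $\Theta$. We write $\Delta_w(p)$ for its expected gap and $q_p(e)$ for the probability that it observes $e$. For real $t > 0$, define
\begin{align*}
  r_{p,t}(e) &= (1 + t\,q_p(e))^{-1/2}, \\
  W(w,r) &= \max_{x,y\in\Theta}\big[\|x-y\|_r - \Delta_w(x) - \Delta_w(y)\big], \\
  D(w,t) &= \min_p \big[\Delta_w(p) + W(w,r_{p,t})\big].
\end{align*}
Here $r_{p,t}$ is the accuracy of the estimates after $t$ draws from $p$, and $W \ge 0$ measures the loss that errors of this size can cause. The last line is a convex program. We call its minimizer an \emph{optimal design for $(w,t)$}. The \emph{gap-free complexity} is
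\[
  \Gamma_n = nD(n), \qquad D(t) = \max_{w\in[0,1]^L} D(w,t).
\]
For a nonempty $F \subseteq \Theta$, we define $\Delta^F$, $W^F$, $D^F$, $\Gamma_n^F$, and $d^F$ by replacing $\Theta$ with $F$ everywhere. In particular, gaps are measured from the best vertex in $F$. By homogeneity, for $w \in [0,1]^L$ and $b \ge 1$, an optimal design $p$ on $F$ for $(w/b,t)$ satisfies
\begin{align}
  \Delta_w^F(p) + W^F(w, b\,r_{p,t}) \le b\,D^F(t).
  \label{eq:scale}
\end{align}

\subsection{Algorithm}

\dpm{} has three steps.
\begin{enumerate}
  \item If $n \ge 3$ and $5L\lceil\log^2 n\rceil \le \sqrt n$, run \screen, which returns a set $F \subseteq \Theta$. Otherwise let $F = \Theta$.
  \item If $\Gamma_n^F > 4\Gamma_n$, reset $F$ to $\Theta$.
  \item In the remaining episodes, run $\design(F)$ if $\Lambda\Gamma_n \le \sqrt{KLn}$, and $\moss(F)$ otherwise.
\end{enumerate}
Step 2 guards against the loss of suboptimal vertices that are informative.

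\paragraph{$\design(F)$.}
This procedure is the core of \dpm. It starts with $\nu_0 = 0$ and runs in phases $k = 0,1,\dots$. Let $\omega_j = \frac{15}{16}16^{-j}$. For an estimate $\nu$ and a length $m$, define
\begin{align}
  p[\nu,m] = \sum_{j\ge0}\omega_j p_j,
  \qquad p_j \text{ an optimal design on $F$ for } \Big(\frac{\nu}{2^j\Lambda},\ \omega_j m\Big).
  \label{eq:mixture}
\end{align}
In phase $k$, the procedure plays $2^k$ independent draws from $p[\nu_k,2^k]$. Then $\nu_{k+1}(e)$ is the empirical mean of $e$ in this phase, or zero if $e$ was not observed. Component $j$ of the mixture protects against errors that are $2^j$ times larger than usual. As a result, the analysis needs no failure event and loses no factor of $\log n$.

\paragraph{$\moss(F)$.}
Let $m = Kn/L$. After $s \ge 1$ observations with mean $\hat w_s(e)$, item $e$ has the MOSS-type index $U_s(e) = \hat w_s(e) + \sqrt{(4/s)\max\{\log(m/s),0\}}$ \citep{audibert09}, and $U_0(e) = 1$. The procedure plays the vertex of $F$ with the largest inner product with the current indices.

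\paragraph{\screen.}
Let $\ell = \log n$, $s = \lceil\sqrt\ell\rceil$, $N = \lceil\ell^2\rceil$, $\alpha = \ell^{-1/6}$, and $\zeta = \ell^{-1/8}$.
\begin{enumerate}
  \item[(a)] Play each $b_e$ $s$ times. Sort the empirical means, and cut the list wherever two neighbors differ by more than $2\alpha$. Replace each mean by the smallest one in its group. Call the result $\nu$.
  \item[(b)] For $e \in Z(\nu)$, let $n_e = \min\{N,\ \ell/\kl(\nu(e)+\zeta,\theta_\nu(e)-\zeta)\}$ if $\nu(e)+\zeta < \theta_\nu(e)-\zeta$, and $n_e = N$ otherwise. Take a basic optimal solution $\eta$ of $\LP(\nu,(n_e))$ and truncate its entries at $N$. Play each $x$ $\lceil\eta_x\rceil$ times and each $b_e$ $s$ times. For each $e \notin Z(\nu)$, play $N$ times a $\nu$-optimal vertex that observes $e$.
  \item[(c)] From the counts $T(e)$ and the empirical means $\hat w(e)$ of part (b), form the box
  \[
    \mathcal B = \{w \in [0,1]^L : T(e)\,\kl(\hat w(e),w(e)) \le \ell \text{ for all } e\}.
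  \]
  Let $F$ be the set of vertices that are optimal for some $w \in \mathcal B$.
  \item[(d)] If a vertex of $F$ observes an item with $T(e) < N$, play each $b_e$ $N$ times, and recompute $\mathcal B$ and $F$ from these episodes alone. Return $F$.
\end{enumerate}
Since $\eta$ has at most $L$ nonzero entries, \screen{} takes at most $5LN \le \sqrt n$ episodes.

\section{Analysis}

We begin with two deterministic decompositions of the regret (Section~\ref{sec:decomposition}). The first yields the upper bounds (Section~\ref{sec:upper}), which we then compare with \eqref{eq:old} (Section~\ref{sec:improvement}). The second yields the gap-free lower bound (Section~\ref{sec:lower}). Section~\ref{sec:discussion} collects the conclusions. Lemmas~\ref{lem:basic}--\ref{lem:prior} are proved in the Appendix. We often use Lemma~\ref{lem:basic}, which says that for every $F$,
\begin{align}
  \sqrt t\,D^F(t) \text{ is nondecreasing in } t,
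  \qquad
  \frac{d^F}{\sqrt{1+t}} \le D^F(t) \le 2\sqrt{\frac{KL}{t}}.
  \label{eq:basic}
\end{align}

\subsection{Regret Decomposition}
\label{sec:decomposition}

The first lemma splits the regret of a phase into the complexity and an inherited error. Fix $F$, drop the superscript, and let $x^\ast$ be $\mu$-optimal in $F$. We measure the error of an estimate $\nu$ by
\[
  \psi(\nu) = \max_{x\in F}\big[\,|\langle\nu-\mu, x-x^\ast\rangle| - \tfrac12\Delta_\mu(x)\big] \ge 0.
\]

\begin{lemma}
\label{lem:phase}
Let $\nu,\nu' \in [0,1]^L$, $p = p[\nu,m]$, and $\xi = \max_e |\nu'(e)-\mu(e)|/r_{p,m}(e)$. Then
\[
  \Delta_\mu(p) \le 4\Lambda D(m) + 2\psi(\nu),
  \qquad
  \psi(\nu') \le \tfrac14\psi(\nu) + 2\xi(1+24\xi/\Lambda)^2 D(m).
\]
\end{lemma}
\begin{proof}
For every $x \in F$, the definition of $\psi$ gives
\[
  \tfrac12\Delta_\mu(x) - \psi(\nu) \le \langle\nu, x^\ast-x\rangle \le \tfrac32\Delta_\mu(x) + \psi(\nu).
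\]
The left inequality implies $\Delta_\nu(x^\ast) \le \psi(\nu)$. Since $\Delta_\nu(x) = \Delta_\nu(x^\ast) + \langle\nu,x^\ast-x\rangle$, we get
\begin{align}
  \Delta_\mu(x) \le 2\Delta_\nu(x) + 2\psi(\nu),
  \qquad
  \Delta_\nu(x) + \Delta_\nu(x^\ast) \le \tfrac32\Delta_\mu(x) + 3\psi(\nu).
  \label{eq:compare}
\end{align}
By \eqref{eq:scale} and \eqref{eq:basic}, the components in \eqref{eq:mixture} satisfy
\begin{align}
  \Delta_\nu(p_j) + W(\nu, 2^j\Lambda\,r_{p_j,\omega_j m}) \le 2^j\Lambda D(m)/\sqrt{\omega_j}.
  \label{eq:component}
\end{align}
Therefore $\Delta_\nu(p) \le \Lambda D(m)\sum_j 2^j\sqrt{\omega_j} \le 2\Lambda D(m)$. The first claim follows from \eqref{eq:compare}.

Next, $q_p \ge \omega_j q_{p_j}$, so $r_{p,m} \le r_{p_j,\omega_j m}$. Hence \eqref{eq:component} gives, for all $j$ and $x$,
\[
  \|x-x^\ast\|_{r_{p,m}} \le 2\cdot4^j D(m) + \frac{\Delta_\nu(x)+\Delta_\nu(x^\ast)}{2^j\Lambda}.
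\]
Take the least $j \ge 0$ with $2^j\Lambda \ge 12\xi$. Then $2^j \le 1+24\xi/\Lambda$, and by \eqref{eq:compare},
\[
  |\langle\nu'-\mu, x-x^\ast\rangle| \le \xi\|x-x^\ast\|_{r_{p,m}}
  \le 2\xi(1+24\xi/\Lambda)^2 D(m) + \tfrac18\Delta_\mu(x) + \tfrac14\psi(\nu).
\]
This proves the second claim.
\end{proof}

The second lemma concerns the full set $\Theta$. It bounds the regret from below by a sum over items, when items outside of an optimal basis are moved up or down.

\begin{lemma}
\label{lem:items}
Let $w,\beta \ge 0$, let $x^\ast$ be a greedy basis for $w$, and let $V \subseteq \{e : x^\ast(e) = 0\}$. For $S \subseteq V$, define
\[
  w_S = w + \beta|_S - \beta|_{V-S}, \qquad g(S) = h(w+\beta|_S) - h(w).
\]
Then $g$ is monotone and submodular, $h(w_S) = h(w) + g(S)$, and every $x \in \Theta$ satisfies
\[
  \Delta_{w_S}(x) \ge \sum_{e\in S}\big(g(e\mid S-e) - \beta(e)x(e)\big)_+ + \sum_{e\in V-S}\beta(e)x(e).
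\]
\end{lemma}
\begin{proof}
We have $\{w+\beta|_S > u\} = \{w>u\} \cup (S\cap\{w+\beta>u\})$. The value of $f$ on this set is monotone and submodular in $S$. Integration over $u \ge 0$ proves the first claim.

Run the greedy algorithm on $w+\beta|_S$, and break ties by the ordering of $x^\ast$. Each $e \in V-S$ keeps all of its predecessors, so it receives zero. Hence $h(w_S) \ge h(w+\beta|_S)$. The reverse inequality holds because $h$ is nondecreasing.

Finally, for any $Y \subseteq S$, we have $w_S = (w+\beta|_{S-Y}) + \beta|_Y - \beta|_{V-S}$. Thus
\[
  \Delta_{w_S}(x) \ge g(S) - g(S-Y) - \sum_{e\in Y}\beta(e)x(e) + \sum_{e\in V-S}\beta(e)x(e).
\]
By submodularity, $g(S)-g(S-Y) \ge \sum_{e\in Y} g(e\mid S-e)$. Let $Y$ be the set of $e \in S$ with $g(e\mid S-e) > \beta(e)x(e)$.
\end{proof}

\subsection{Upper Bounds}
\label{sec:upper}

The counts that define each box in \screen{} are fixed before its samples are drawn. By the Chernoff--Hoeffding bound for $[0,1]$-valued variables, each of its $L$ intervals misses $\mu(e)$ with probability at most $2e^{-\ell}$. So
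\begin{align}
  \PP(\text{some box computed by \screen{} misses } \mu) \le 4L/n.
  \label{eq:box}
\end{align}

\begin{theorem}[gap-dependent bound]
\label{thm:dependent}
For every $M$ and every $P$ on $[0,1]^L$, the regret of \dpm{} satisfies
\[
  \limsup_{n\to\infty}\frac{R(n)}{\log n} \le c^\ast(\mu).
\]
\end{theorem}
\begin{proof}
Let $n$ be large, $Z = Z(\mu)$, and $\theta = \theta_\mu$. Let $\mathcal G$ be the event that all empirical means in parts (a) and (b) are within $\alpha$ of $\mu$, and that the first box contains $\mu$. Each mean has at least $s$ samples, so $\PP(\mathcal G^c) \le 4L\exp(-2\ell^{1/6}) + 2L/n$. The expected regret of \screen{} on $\mathcal G^c$ is at most $5LNd\,\PP(\mathcal G^c) = o(1)$.

First, we bound the cost of (a) and (b) on $\mathcal G$. The groups in (a) are exactly the classes of equal means. So $\nu$ and $\mu$ have the same level sets, and $\|\nu-\mu\|_\infty \le \alpha$. They therefore have the same optimal vertices, $Z(\nu) = Z$, and $|\theta_\nu(e)-\theta(e)| \le \alpha$. Uniformly on $\mathcal G$,
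\[
  \Delta_\nu(x) = (1+o(1))\Delta_\mu(x), \qquad n_e/\ell = 1/\kl(\mu(e),\theta(e)) + o(1).
\]
The second relation holds because $1/\kl(u,v)$ is continuous on $0 \le u < v \le 1$. In particular, the cap $N$ is inactive. An optimal solution for $c^\ast(\mu)$, multiplied by $\ell$ and supplemented by $o(\ell)$ copies of each $b_e$, is feasible for $\LP(\nu,(n_e))$. Hence (a) and (b) cost at most $(c^\ast(\mu)+o(1))\ell + (2s+1)Ld$.

Second, we show that part (d) plays nothing on $\mathcal G$. Fix $w \in \mathcal B$. If $i \notin Z$, then $T(i) \ge N$, and Pinsker's inequality gives $|w(i)-\mu(i)| \le \sqrt{2/\ell}$. If $e \in Z$, then $\hat w(e) \le \nu(e)+2\alpha \le \nu(e)+\zeta$ and $T(e) \ge n_e$. By the monotonicity of $\kl$,
\[
  w(e) \le \theta_\nu(e) - \zeta < \theta(e) - \sqrt{2/\ell}.
\]
Let $X = \{\mu \ge \theta(e)\}$. We have shown that $X-Z \subseteq \{w > w(e)\}$. Moreover, for a $\mu$-optimal vertex $x^\ast$,
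\[
  f(X-Z) \ge x^\ast(X-Z) = x^\ast(X) = f(X) = f(X+e).
\]
So $f(e\mid X-Z) = 0$, and thus $e \in Z(w)$. It follows that no vertex of $F$ observes an item of $Z$.

Finally, we bound the regret after \screen. Suppose that the last box contains $\mu$. Then $F$ contains all $\mu$-optimal vertices. Whether or not (d) was used, each item observed by a vertex of $F$ has at least $N$ samples in that box. If $x \in F$ is optimal for $w \in \mathcal B$, then
\[
  \Delta_\mu(x) \le \langle w-\mu, x-x^\ast\rangle \le 2K\sqrt{2/\ell}.
\]
For large $n$, this is less than the smallest positive gap, so $F$ is exactly the set of $\mu$-optimal vertices. By Lemma~\ref{lem:face}, $F$ is not reset, and no further regret is incurred. By \eqref{eq:box}, the remaining case contributes at most $4Ld$.
\end{proof}

\begin{theorem}[gap-free bound]
\label{thm:free}
For every $M$, every $n \ge 1$, and every $P$ on $[0,1]^L$, the regret of \dpm{} satisfies
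\[
  R(n) \le C\min\big\{\sqrt{\log(3L)}\;\Gamma_n,\ \sqrt{KLn}\big\}.
\]
\end{theorem}
\begin{proof}
First, we show that the regret of $\design(F)$ in at most $n$ episodes, relative to the best vertex of $F$, is at most $C\Lambda\Gamma_n^F$.

Condition on the history before phase $k$. Let $m = 2^k$ and $p = p[\nu_k,m]$. Item $e$ is observed $T \sim \mathrm{Bin}(m,q_p(e))$ times, and the played vertices are independent of the weights. For $u > 0$, let $v = u^2 r_{p,m}(e)^2$. If $v \le 1$, then Hoeffding's inequality and $1-e^{-2v} \ge v/2$ give
\[
  \PP\big(|\nu_{k+1}(e)-\mu(e)| > u\,r_{p,m}(e)\big)
  \le 2\,\E e^{-2vT} \le 2e^{-m q_p(e) v/2} = 2e^{-(u^2-v)/2} \le 4e^{-u^2/2}.
\]
If $v > 1$, the probability is zero. So the variable $\xi$ of Lemma~\ref{lem:phase} satisfies $\PP(\xi>u) \le 4Le^{-u^2/2}$, and hence $\E\xi^3 \le C\Lambda^3$.

Every phase that starts has $2^k \le n$. By \eqref{eq:basic}, $D^F(2^k) \le 2^{-k/2}H$, where $H = \sqrt n\,D^F(n)$. Lemma~\ref{lem:phase} now gives
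\[
  \E\psi(\nu_{k+1}) \le \tfrac14\E\psi(\nu_k) + C\Lambda 2^{-k/2}H,
\]
and $\psi(\nu_0) \le d^F \le \sqrt2 H$. Since $\sqrt2/4 < 1$, induction yields $\E\psi(\nu_k) \le C\Lambda 2^{-k/2}H$. By the first claim of Lemma~\ref{lem:phase}, phase $k$ costs at most $C\Lambda 2^{k/2}H$. The sum over $2^k \le n$ is at most $C\Lambda\Gamma_n^F$.

Second, we add up the steps of \dpm. \screen{} costs at most $d\sqrt n$. If it is run, then by \eqref{eq:box} the event that $F$ has no optimal vertex costs at most $4Ld \le d\sqrt n$. By \eqref{eq:basic}, $d\sqrt n \le \sqrt2\,\Gamma_n \le 2\sqrt{2KLn}$. After Step 2, $\Gamma_n^F \le 4\Gamma_n$, so $\design(F)$ costs at most $C\Lambda\Gamma_n$. By Lemma~\ref{lem:moss}, $\moss(F)$ costs at most $C\sqrt{KLn}$. Step 3 selects the smaller of these two bounds.
\end{proof}

\subsection{Improvement over General Upper Bounds}
\label{sec:improvement}

Theorem~\ref{thm:free} removes both the factor $\sqrt{\log n}$ and the term $L^2$ from the gap-free bound in \eqref{eq:old}. It also replaces $\sqrt{KLn}$ by a quantity that can be polynomially smaller (Section~\ref{sec:examples}). The next proposition compares the gap-dependent bounds.

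\begin{proposition}
\label{prop:compare}
With $\theta = \theta_\mu$,
\[
  c^\ast(\mu) \le \sum_{e\in Z(\mu)} f(e\mid\{\mu>\theta(e)\})\,\frac{\theta(e)-\mu(e)}{\kl(\mu(e),\theta(e))}
  \le \sum_{e\in Z(\mu)}\frac{1}{2\Delta_{e,\rho(e)}}.
\]
\end{proposition}
\begin{proof}
Let $e \in Z(\mu)$ and $X = \{\mu>\theta(e)\}$. In a greedy ordering for $\mu$, move $e$ to the position right after $X$. The resulting vertex $x$ has $x(e) = f(e\mid X) > 0$. The integrand in \eqref{eq:layers} equals $x(e)$ for $\mu(e) \le u < \theta(e)$, and zero otherwise. Assigning weight $1/\kl(\mu(e),\theta(e))$ to this vertex, for each $e$, proves the first inequality.

We also have $f(\{\mu\ge\theta(e)\}) \ge f(X+e) > f(X)$. So an item of weight $\theta(e)$ contributes to the optimal basis, and $\theta(e)-\mu(e) \ge \Delta_{e,\rho(e)}$. The second inequality follows from Pinsker's inequality and $f(e\mid X) \le 1$.
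\end{proof}

An optimal vertex observes at least $K$ items, so $|Z(\mu)| \le L-K$. Thus $c^\ast(\mu) \le (L-K)/(2\Delta)$, where $\Delta = \min_e\Delta_{e,\rho(e)}$. \citet[Section~5.5]{valko} raised the possibility that the factor $L-K$ of matroids does not extend to polymatroids. Asymptotically, it does.

\subsection{Lower Bounds}
\label{sec:lower}

Both lower bounds hold on every polymatroid. The first is the usual change of measure. We call an algorithm \emph{consistent} on $M$ if $R(n) = o(n^a)$ for all $a > 0$ on every Bernoulli instance.

\begin{proposition}
\label{prop:lower}
On the Bernoulli instance with mean $\mu$, every consistent algorithm satisfies $\liminf_{n\to\infty} R(n)/\log n \ge c^\ast(\mu)$.
\end{proposition}
\begin{proof}
Let $e \in Z(\mu)$ with $\theta_\mu(e) < 1$, and let $X = \{\mu>\theta_\mu(e)\}$. Obtain $\mu'$ by raising $\mu(e)$ to a value $u < 1$ slightly above $\theta_\mu(e)$. Then $X+e$ is a level set of $\mu'$, so every $\mu'$-optimal vertex has $x(e) \ge f(e\mid X) > 0$. No $\mu$-optimal vertex observes $e$. By consistency and Markov's inequality,
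\[
  \PP_\mu(T_n(e) > n/2) + \PP_{\mu'}(T_n(e) \le n/2) \le n^{-1+o(1)}.
\]
By the Bretagnolle--Huber inequality and the chain rule, the left side is at least $\frac12\exp(-\E_\mu[T_n(e)]\,\kl(\mu(e),u))$. Letting $u \downarrow \theta_\mu(e)$, we get $\liminf \E_\mu[T_n(e)]/\log n \ge 1/\kl(\mu(e),\theta_\mu(e))$. So the expected numbers of plays, divided by $(1-o(1))\log n$, are feasible in the program for $c^\ast(\mu)$.
\end{proof}

\begin{theorem}[gap-free lower bound]
\label{thm:lower}
For every $M$, every $n \ge 1$, and every algorithm, there is a Bernoulli instance on which
\[
  R(n) \ge \frac{c\,\Gamma_n}{\log(3L)}.
\]
\end{theorem}
\begin{proof}
Write $D = D(n)$. If $D \le 8d/\sqrt n$, the claim follows from Lemma~\ref{lem:diameter}. So assume that $D > 8d/\sqrt n$. Choose $w$ with $D(w,n) = D$ and a greedy basis $x^\ast$ for $w$. Let $Z_0 = \{e : x^\ast(e) = 0\}$.

\emph{Step 1: a dual certificate.}
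We find perturbations $\eps(e)$ that no cheap design can detect on most items. Let $p'$ be an optimal design for $(w/256,n)$. For a design $p$, define
\[
  \pi(p) = \tfrac12 p + 2^{-10}p' + (\tfrac12-2^{-10})\delta_{x^\ast},
  \qquad \eps_p = r_{\pi(p),n},
\]
where $\delta_{x^\ast}$ is the point mass at $x^\ast$. Then $\eps_p \le 32\,r_{p',n}$. So \eqref{eq:scale} gives
\begin{align}
  W(w,8\eps_p) \le 256D, \qquad \Delta_w(\pi(p)) \le \tfrac12\Delta_w(p) + D/4.
  \label{eq:doubling}
\end{align}
For $y \in B_M$, let
\[
  \Phi(p,y) = \tfrac14\Delta_w(p) + \sum_{e\in Z_0}\eps_p(e)y(e) - \Delta_w(y).
\]
Outside of $Z_0$, we have $\eps_p(e) \le 2/\sqrt n$. These items contribute at most $2d/\sqrt n < D/4$ to $\|x-y\|_{\eps_p}$. On $Z_0$, we use $|x(e)-y(e)| \le x(e)+y(e)$. Together with \eqref{eq:doubling}, this gives
\[
  D \le \Delta_w(\pi(p)) + W(w,\eps_p) \le D/2 + 2\max_y\Phi(p,y) \qquad \text{for every } p.
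\]
The function $\Phi$ is continuous, convex in $p$, and affine in $y$. So it has a saddle point $(\bar p,y)$, and $\Phi(\bar p,y) \ge D/4$. Define
\[
  \eps = \eps_{\bar p}, \qquad V = \{e\in Z_0 : y(e)>0\}, \qquad a(e) = \eps(e)y(e), \qquad A = a(V).
\]
The derivative of $\eps_p(e)$ in $q_p(e)$ is $-\frac n4\eps_p(e)^3$, and $n q_{\bar p}(e)\eps(e)^2 \le 2$. Hence the first-order condition at $\bar p$ implies
\begin{align}
  \Delta_w(\bar p) + \sum_{e\in V} a(e)\,\eps(e)^2\,n q_p(e) \le \Delta_w(p) + 2A
  \qquad \text{for every design } p.
  \label{eq:certificate}
\end{align}
The choice $p = \delta_{x^\ast}$ gives $\Delta_w(\bar p) \le 2A$. So $D/4 \le \Phi(\bar p,y) \le 3A/2$, that is, $D \le 6A$. Also, $\Phi(\bar p,y) \ge \Phi(\bar p,x^\ast)$ gives $\Delta_w(y) \le A$.

\emph{Step 2: a prior.}
Apply Lemma~\ref{lem:items} with $\beta = 4\eps$. Evaluating $w+\beta|_S$ at $y$ shows that $g(S) \ge 4a(S)-A$. Since $x^\ast$ vanishes on $V$, \eqref{eq:doubling} gives
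\begin{align}
  g(S) \le h(w+8\eps|_V) - h(w) \le W(w,8\eps) \le 1536A.
  \label{eq:top}
\end{align}
So Lemma~\ref{lem:prior} applies with $J = 4\log(6144L)$. It provides $z \in (0,\log2]^V$ and $V' \subseteq V$ with $a(V') \ge 3A/8$, with the following property. If $S$ contains each $e \in V$ independently with probability $1-\exp(-z_e)$, then
\begin{align}
  z_e\,\E[g(e\mid S)] = \frac{a(e)}{J},
  \qquad
  z_e\sqrt{\E[g(e\mid S)^2]} \le \frac{48a(e)}{J}
  \qquad \text{for all } e \in V'.
  \label{eq:moments}
\end{align}
Draw such an $S$. Run the algorithm on the Bernoulli instance with mean $\frac12+\kappa w_S$, where $\kappa = 2^{-18}$. All means lie in $[\frac14,\frac34]$, because $\eps \le 1$. Let $\hat x$ be the vertex played in a uniformly random episode, and let $\varrho = \E[\Delta_{w_S}(\hat x)]$. Adding a constant to all weights does not change the gaps. So the regret, averaged over $S$, is $\kappa n\varrho$. If $\varrho > A$, we are done. We assume that $\varrho \le A$.

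\emph{Step 3: most items are rarely observed.}
We have $2w_S-w \le w+8\eps|_V$ and $h(w_S) \ge h(w)$. So by \eqref{eq:top}, every $x \in \Theta$ satisfies
\[
  \Delta_w(x) = 2\Delta_{w_S}(x) + h(w) - 2h(w_S) + \langle 2w_S-w, x\rangle \le 2\Delta_{w_S}(x) + 1536A.
\]
Let $\E_S$ denote expectation on the instance indexed by $S$, and let $N_e(S) = \E_S[T_n(e)]$. We apply \eqref{eq:certificate} to the unconditional law of $\hat x$ and get
\[
  \sum_{e\in V} a(e)\,\eps(e)^2\,\E[N_e(S)] \le 1540A.
\]
Let $V''$ be the set of $e \in V'$ with $\eps(e)^2\,\E[N_e(S)] \le 2^{14}$. By Markov's inequality, $a(V'') \ge 3A/8 - A/8 = A/4$.

\emph{Step 4: summing over items.}
For $e \notin S$, the prior probability of $S+e$ is $\exp(z_e)-1 \ge z_e$ times that of $S$. Also $z_e \le 1$. So Lemma~\ref{lem:items} gives
\[
  \varrho \ge \sum_{e\in V''} z_e\,\E\Big[\one\{e\notin S\}\Big(\E_{S+e}\big[(g(e\mid S)-\beta(e)\hat x(e))_+\big] + \E_S\big[\beta(e)\hat x(e)\big]\Big)\Big].
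\]
The instances $S$ and $S+e$ differ only at $e$, by $8\kappa\eps(e)$, and $g(e\mid S) = 0$ for $e \in S$. We apply Lemma~\ref{lem:two}, then the Cauchy--Schwarz inequality and \eqref{eq:moments}:
\begin{align*}
  \varrho &\ge \sum_{e\in V''} z_e\,\E\Big[g(e\mid S)\Big(1-16\kappa\eps(e)\sqrt{N_e(S)}\Big)\Big] \\
  &\ge \sum_{e\in V''}\frac{a(e)}{J}\big(1-16\kappa\cdot48\cdot2^7\big)
  \ge \frac{A}{8J} \ge \frac{D}{48J}.
\end{align*}
Therefore the regret is at least $\kappa\Gamma_n/(48J)$ for some $S$.
\end{proof}

\subsection{Discussion of Theoretical Results}
\label{sec:discussion}

Theorems~\ref{thm:free} and \ref{thm:lower} prove \eqref{eq:main}. The upper bound allows any dependence between the weights, and the lower bound uses none. So on any polymatroid, dependence raises the minimax regret by a factor of at most $O(\log^{3/2}(3L))$.

Theorem~\ref{thm:dependent} and Proposition~\ref{prop:lower} match exactly on Bernoulli instances, including those with several optimal bases. Thus $c^\ast(\mu)$ is the best coefficient that depends on $P$ only through its mean.

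The main obstacle in Theorem~\ref{thm:lower} is adaptivity. The certificate \eqref{eq:certificate} limits only the average number of observations of an item. The agent could concentrate them on the rare sets $S$ where the item matters. The second-moment bound in \eqref{eq:moments} rules this out, and it is a consequence of submodularity.

\section{Examples}
\label{sec:examples}

We report no experiments. Instead, we analyze two families on which \dpm{} improves on \opm{} polynomially. Each also shows that a property of \opm{} must be given up to obtain Theorem~\ref{thm:free}.

\subsection{A Coverage Function with Costly Observations}

Let $E$ consist of a hub $0$ and $m = L-1 \ge 4$ other items. Consider the weighted coverage function
\[
  f(X) = \tfrac13\Big[\one\{X\ne\emptyset\} + \one\{X-0\ne\emptyset\} + \max\big\{\one\{0\in X\},\ |X-0|/m\big\}\Big].
\]
Its rank is one. An ordering that starts with $0,e$ gives $x_e = \frac23\one_{\{0\}} + \frac13\one_{\{e\}}$. Every other vertex has $x(0) \le \frac13$. An ordering that ends with the hub observes all other items. Let $\mu^0$ equal $1$ on the hub and $\frac12$ elsewhere.

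\begin{proposition}
\label{prop:hub}
If $n \le m^3$, then $n^{2/3}/6 \le \Gamma_n \le 4n^{2/3}$. If $n \ge m$ and an algorithm has regret $R_0$ on the Bernoulli instance $\mu^0$, then it has regret at least $n/(48\sqrt{3R_0+n/m})$ on another Bernoulli instance.
\end{proposition}
\begin{proof}
For any $w$, put mass $n^{-1/3}/2$ on each of two orderings, one with the hub first and one with the hub last. Put the rest on an optimal vertex. Then $\Delta_w(p) \le n^{-1/3}$ and $r_{p,n} \le \sqrt2 n^{-1/3}$. Since $d \le 2$, we get $\Gamma_n \le 4n^{2/3}$.

Now take $w = \one_{\{0\}}$, for which all $x_e$ are optimal. If $p$ puts mass $\omega$ on the other vertices, then $\Delta_w(p) \ge \omega/3$, and some $e \ne 0$ has $q_p(e) \le \omega+1/m$. If $\omega \le n^{-1/3}$, then $W(w,r_{p,n}) \ge r_{p,n}(e)/3 \ge (3n^{2/3})^{-1/2}/3$. In either case, $D(n) \ge n^{-1/3}/6$.

Under $\mu^0$, vertices other than the $x_e$ have gap at least $\frac12\cdot\frac13$. More precisely, such a vertex that observes $j$ non-hub items has $x(0) = \frac13(1-j/m)$ and gap $\frac16(1+j/m) \ge \frac{j}{3m}$. So the average of $\E[T_n(e)]$ over $e \ne 0$ is at most $3R_0+n/m$. Raise $\mu^0(e)$ by $\gamma = \frac18(3R_0+n/m)^{-1/2}$. By Lemma~\ref{lem:two} and Jensen's inequality, the new probability that $\hat x = x_e$, averaged over $e$, is at most $\frac1m+\frac14 \le \frac12$. All other vertices now have gap at least $\gamma/3$. So the regret is at least $n\gamma/6$ for some $e$.
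\end{proof}

At $\mu^0$, the gap-dependent bound of \citet{kveton14}, with its exact additive term, is $32m\log n + \frac23\pi^2 m$. Let $n = m^2$. Any algorithm that obeys this bound up to a constant has worst-case regret $\Omega(L^{3/2}/\sqrt{\log L})$. The regret of \dpm{} is $O(L^{4/3}\sqrt{\log L})$. So no algorithm can satisfy both Theorem~\ref{thm:free} and that finite-time bound.

\subsection{A Polymatroid with Hidden Observations}

Suppose that the agent accesses $f$ through at most $Q$ value queries. In each episode it submits an ordering, whose greedy basis is played and revealed.

\begin{proposition}
\label{prop:hidden}
Let $n \ge L \ge 4$ and $k = \lceil\log_2(Q+n)\rceil+3$. For every such agent, there is a polymatroid with $\frac34 \le K \le 1$ and $\Gamma_n \le 6\sqrt n$, and a Bernoulli instance on it, where $R(n) \ge \frac1{64}\sqrt{Ln/k}$.
\end{proposition}
\begin{proof}
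Let $\delta = 1/(4\sqrt n)$. For a nonempty family $\mathcal C$ that is closed under subsets, define
\[
  \chi(X) = 2^{-|X|}\one\{X\in\mathcal C\},
  \qquad
  f_{\mathcal C}(X) = (1-\delta)\one\{X\ne\emptyset\} + \delta(1-\chi(X)).
\]
The function $\chi \ge 0$ is nonincreasing, and $\chi(X) \ge \chi(X+i)+\chi(X+j)$ for $i,j \notin X$. So $f_{\mathcal C}$ is monotone and submodular. A greedy basis gives at least $1-\delta$ to its first item and at most $\delta$ to all others together. It observes an item exactly when the set of its predecessors is in $\mathcal C$. Let $\mathcal C_0$ be the family of sets of size less than $k$. Let $\mathcal C_H$ also contain all subsets of $H$ and all subsets of $E-H$.

First, we bound $\Gamma_n$ for $\mathcal C_H$. Given $w$, let $e_1$ be a heaviest item, say in $H$. Let $e_2$ be a heaviest item of $E-H$, $u = w(e_1)-w(e_2)$, and $\omega = \min\{\frac12,\frac1{nu^2}\}$. If $H = E$, let $\omega = 0$. With probability $1-\omega$, play an ordering that starts with $e_1$ and the rest of $H$. Otherwise start with $e_2$ and the rest of $E-H$. This design has $r_{p,n}(e) \le \sqrt{2/n}+w(e_1)-w(e)$ for all $e$. A vertex $x$ with first item $e$ has gap within $2\delta$ of $w(e_1)-w(e)$. Hence
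\[
  \Delta_w(p) \le n^{-1/2}+2\delta,
  \qquad
  \langle r_{p,n},x\rangle - \Delta_w(x) \le \sqrt{2/n}+3\delta.
\]
So $D(n) \le (1+2\sqrt2)/\sqrt n + 8\delta \le 6/\sqrt n$.

Second, run the agent on $\mathcal C_0$, where it observes at most $k$ items per episode. Let $\gamma = \frac18\sqrt{L/(kn)}$. Apply Lemma~\ref{lem:two} to the constant mean $\frac12$ and average over items. For some $e$, under the mean $\frac12+\gamma\one_{\{e\}}$, item $e$ comes first in a random episode with probability at most $\frac1L+2\gamma\sqrt{kn/L} \le \frac12$.

Finally, draw $H$ uniformly, and couple the runs on $\mathcal C_0$ and $\mathcal C_H$ under this mean. They agree unless, in the run on $\mathcal C_0$, a queried set of size at least $k$ or a played prefix of size $k$ lies within $H$ or $E-H$. This has probability at most $(Q+n)2^{1-k} \le \frac14$. So for some $H$, item $e$ comes first with probability at most $\frac34$. Every other episode costs at least $(1-2\delta)\gamma \ge \gamma/2$. Thus $R(n) \ge n\gamma/8$.
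\end{proof}

\opm{} makes $O(nL)$ queries. So its regret on one of these polymatroids is $\Omega(\sqrt{Ln/\log n})$, while that of \dpm{} is $O(\sqrt{n\log L})$. At $n = L$, any agent that satisfies Theorem~\ref{thm:free} on all polymatroids needs $2^{\Omega(L/\log L)}$ queries.

\section{Related Work}

The model and the bounds \eqref{eq:old} are due to \citet{kveton14}, who also suggested that a MOSS radius would remove the factor $\sqrt{\log n}$. The rate $\sqrt{KLn}$ itself is not new. For binary actions, it is attained by mirror descent \citep{audibert14}, by a hybrid regularizer \citep{zimmert19}, and on matroids by a perturbed greedy algorithm \citep{chen26}. \citet{ye25} study a MOSS index for semi-bandits. Lemma~\ref{lem:moss} only ensures that \dpm{} never does worse than this rate.

The exact coefficient of $\log n$ is known for matroids \citep{talebi16}. General theories of asymptotic optimality are developed by \citet{graves97}, \citet{combes17}, and \citet{wagenmaker23}, and covering programs like \eqref{eq:lp} arise with side observations \citep{buccapatnam17}. \screen{} follows the scheme of warm-up, planned exploration, and recovery in \citet{lattimore17}. What Theorem~\ref{thm:dependent} adds is that the optimal coefficient is compatible with near-minimax regret on each polymatroid, even with ties.

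The closest algorithm to \design{} is RegretMED \citep{wagenmaker21}. We take from it the idea of phased designs that control estimation errors relative to gaps. Its gap-free bound contains a $\sqrt{Ln}$ term and powers of $\log n$. The complexity $D$ is in the spirit of the decision-estimation coefficient \citep{foster21,foster23}. The general upper and lower bounds of that theory are separated by an estimation complexity, which grows with $L$ at least linearly here. So they do not yield \eqref{eq:main}.

The closest result in form to \eqref{eq:main} is that of \citet{kocak23}, for adversarial bandits with a feedback graph and one arm per episode. Proposition~\ref{prop:hub} is a polymatroid analogue of their star graph. The last step of Theorem~\ref{thm:lower} is Assouad's method. Lemma~\ref{lem:prior} uses the multilinear extension of a submodular function \citep{calinescu11}. Hiding a random set from a value oracle, as in Proposition~\ref{prop:hidden}, is a standard technique \citep{svitkina11}.

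\section{Conclusions}

We characterized the minimax regret of every polymatroid semi-bandit, at every horizon, up to a factor $O(\log^{3/2}L)$. One algorithm attains this rate together with the optimal coefficient of $\log n$.

Three questions remain open. The first is a characterization up to a constant. The second is which explicitly represented polymatroids, such as flow networks, admit efficient approximate designs. The third is whether $\Gamma_n$ also governs the regret against adversarial weights.

\appendix

\section{Technical Lemmas}

\begin{lemma}
\label{lem:basic}
Every nonempty $F \subseteq \Theta$ satisfies \eqref{eq:basic}.
\end{lemma}
\begin{proof}
Let $t \le t'$ and $\sigma = \sqrt{t/t'}$. Then $r_{p,t'} \ge \sigma r_{p,t}$ for all $p$. By homogeneity, $D^F(\sigma w,t') \ge \sigma D^F(w,t)$, which proves monotonicity. For the lower bound, take $w = 0$ and use $r_{p,t} \ge (1+t)^{-1/2}$.

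For the upper bound, let $\bar x$ maximize $\langle w,x\rangle + \frac2t\sum_e\sqrt{1+tx(e)}$ over the convex hull of $F$. Let $p$ be a design on $F$ with mean $\bar x$, and let $r(e) = (1+t\bar x(e))^{-1/2}$. All entries of a vertex are at most one, so $q_p \ge \bar x$ and $r_{p,t} \le r$. The first-order condition at $\bar x$ is
\[
  \langle r,x\rangle - \Delta_w^F(x) \le \langle r,\bar x\rangle - \Delta_w^F(p) \qquad \text{for all } x \in F.
\]
Since $\|x-y\|_r \le \langle r,x+y\rangle$, we get
\[
  \Delta_w^F(p) + W^F(w,r_{p,t}) \le 2\langle r,\bar x\rangle \le 2\sum_e\sqrt{\bar x(e)/t} \le 2\sqrt{KL/t}. \qedhere
\]
\end{proof}

\begin{lemma}
\label{lem:face}
Let $F$ be the set of $\mu$-optimal vertices. Then $\Gamma_n^F \le 4\Gamma_n$ for all large $n$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:basic}, $H = \sup_t\sqrt t\,D^F(t)$ is finite. Fix $t$ and $\nu \in [0,1]^L$ with $\sqrt t\,D^F(\nu,t) \ge H/2$. Let $\sigma = \sqrt{t/n}$ and $w = (\mu+\sigma\nu)/2$. For large $n$, we have $w \in [0,1]^L$, the gaps $\Delta_w$ outside of $F$ are bounded below by a positive number independent of $n$, and $\Delta_w = \frac\sigma2\Delta_\nu^F$ on $F$.

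Let $p$ be an optimal design on $\Theta$ for $(w,n)$. Since $\Delta_w(p) \le 2\sqrt{KL/n}$, it puts mass $O(n^{-1/2})$ outside of $F$. Move this mass to a vertex that is $\nu$-optimal in $F$, and call the result $p'$. For large $n$,
\[
  1+nq_p(e) \le 1+O(\sqrt n)+nq_{p'}(e) \le \frac nt\big(1+tq_{p'}(e)\big).
\]
So $r_{p,n} \ge \sigma r_{p',t}$. Restricting the maximum in $W$ to $F$, we obtain
\[
  D(n) \ge \frac\sigma2\big[\Delta_\nu^F(p') + W^F(\nu,r_{p',t})\big] \ge \frac{H}{4\sqrt n} \ge \frac{D^F(n)}4. \qedhere
\]
\end{proof}

\begin{lemma}
\label{lem:moss}
The regret of $\moss(F)$ in at most $n$ episodes, relative to the best vertex $x^\ast$ of $F$, is at most $C\sqrt{KLn}$.
\end{lemma}
\begin{proof}
If $m \le 1$, the regret is at most $Kn \le \sqrt{KLn}$. Let $m > 1$. If $U$ is the current vector of indices, then $\Delta_\mu^F(x_t) \le \langle\mu-U,x^\ast\rangle + \langle U-\mu,x_t\rangle$. We have $x_t(e) \le 1$ and $x_t(E) = K$, and $x_t(e) > 0$ yields a new observation of $e$. So the sum of the gaps is at most
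\[
  n\sum_e x^\ast(e)\sup_s\big(\mu(e)-U_s(e)\big)_+ + \frac{Kn}{\sqrt m} + \sum_e\sum_{s\ge0}\big(U_s(e)-\mu(e)-m^{-1/2}\big)_+.
\]
The successive observations of an item are i.i.d. and $1$-subgaussian after centering. For such a sequence, Lemma~9.3 of \citet{lattimore20} states that $\PP(\exists s\ge1 : U_s(e) \le \mu(e)-u) \le 15/(mu^2)$ for all $u > 0$. So each supremum has mean at most $C/\sqrt m$. By Hoeffding's inequality, each inner sum has mean at most
\[
  1 + \int_0^m\sqrt{(4/s)\log(m/s)}\,ds + \int_{m^{-1/2}}^\infty\sum_{s\ge1}e^{-2su^2}\,du \le C\sqrt m.
\]
The total is at most $C(Kn/\sqrt m + L\sqrt m) = 2C\sqrt{KLn}$.
\end{proof}

\begin{lemma}
\label{lem:two}
Consider Bernoulli instances $\mu$ and $\mu'$ that differ only at $e$, with $\mu(e),\mu'(e) \in [\frac14,\frac34]$ and $|\mu(e)-\mu'(e)| = \gamma$. The laws of the history of any algorithm are within total variation distance $\tau = 2\gamma\sqrt{\E_\mu[T_n(e)]}$. If $\hat x$ is the vertex played in a uniformly random episode, then for all $b \ge 0$ and $u \ge v$,
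\[
  \E_{\mu'}\big[(u-b\hat x(e))_+\big] + \E_\mu\big[(b\hat x(e)-v)_+\big] \ge (u-v)(1-\tau).
\]
\end{lemma}
\begin{proof}
By the chain rule, the relative entropy of the two laws is $\E_\mu[T_n(e)]\,\kl(\mu(e),\mu'(e)) \le \frac{16}3\gamma^2\E_\mu[T_n(e)]$. Pinsker's inequality gives the first claim. For the second, integrate $(u-t)_+ + (t-v)_+ \ge u-v$ against the minimum of the two laws of $b\hat x(e)$.
\end{proof}

\begin{lemma}
\label{lem:diameter}
Every algorithm has regret at least $d\sqrt n/(128\log(2L))$ on some Bernoulli instance.
\end{lemma}
\begin{proof}
Take vertices $y,y'$ with $\|y-y'\|_1 = d$. Let $V = \{e : y(e) > y'(e)\}$ and $O = E-V$. For $S \subseteq V$, let $I(S) = f(S)+f(O)-f(S+O)$. Then $I$ is nondecreasing by submodularity, $I(\emptyset) = 0$, and $I(V) \ge y(V)-y'(V) = d/2$.

Let $\gamma = 1/(8\sqrt n)$ and $\mu_S = \frac12+\gamma\one_S-\gamma\one_{V-S}$. By \eqref{eq:layers},
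\begin{align*}
  \Delta_{\mu_S}(x)/\gamma &= [f(S)-x(S)] + [f(S+O)-x(S+O)] \\
  &\ge \sum_{e\in S}\big(f(e\mid S-e)-x(e)\big)_+ + \sum_{e\in V-S}\big(x(e)-f(e\mid S+O)\big)_+.
\end{align*}
To see the inequality, let $Y$ and $Y'$ index the positive terms of the two sums. Then use $x(S-Y) \le f(S-Y)$, $x(S+O+Y') \le f(S+O+Y')$, and submodularity.

Let $S$ contain each item of $V$ independently with probability $\lambda$, and let $\phi(\lambda) = \E[I(S)]$. Then $\phi'(\lambda) = \sum_{e\in V}\E[I(S+e)-I(S-e)]$. For $e \notin S$, we have $I(S+e)-I(S) = f(e\mid S)-f(e\mid S+O)$. Apply Lemma~\ref{lem:two} to each pair $\mu_S,\mu_{S+e}$, for which $\tau \le \frac12$. The regret, averaged over $S$, is at least
\[
  \tfrac12 n\gamma\min\{\lambda,1-\lambda\}\,\phi'(\lambda).
\]
By a union bound, $\phi(\frac1{4L}) \le \frac14 I(V)$ and $\phi(1-\frac1{4L}) \ge \frac34 I(V)$. The integral of $1/\min\{\lambda,1-\lambda\}$ between these two points is $2\log(2L)$. So $\min\{\lambda,1-\lambda\}\phi'(\lambda) \ge d/(8\log(2L))$ for some $\lambda$.
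\end{proof}

\begin{lemma}
\label{lem:prior}
Let $1 \le |V| \le L$, $a \in (0,\infty)^V$, $A = a(V)$, $C_0 \ge 1$, and $J = 4\log(4C_0L)$. Let $g$ be monotone and submodular on $V$, with $g(\emptyset) = 0$ and $4a(S)-A \le g(S) \le C_0A$ for all $S \subseteq V$. Then there are $z \in (0,\log2]^V$ and $V' \subseteq V$ with $a(V') \ge 3A/8$ such that \eqref{eq:moments} holds.
\end{lemma}
\begin{proof}
Let $S_z$ contain each $e$ independently with probability $1-\exp(-z_e)$, and let $G(z) = \E[g(S_z)]$. Then $\partial_e G(z) = \E[g(e\mid S_z)]$, which is nonnegative and nonincreasing in $z$. The set $S_z$ is distributed as the union of two independent copies $S',S''$ of $S_{z/2}$. By submodularity, $g(e\mid S'+S'')^2 \le g(e\mid S')\,g(e\mid S'')$. Therefore
\begin{align}
  \sqrt{\E[g(e\mid S_z)^2]} \le \partial_e G(z/2).
  \label{eq:second}
\end{align}
Let $z$ maximize $\sum_e a(e)\log z_e - JG(z)$ over $(0,\log2]^V$. The maximum exists, because the objective tends to $-\infty$ when any coordinate tends to zero.

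First, compare $z$ with the constant vector $z^0 = (\log2)/(4C_0L)$. Since $\PP(S_{z^0}\ne\emptyset) \le 1/(4C_0)$, we have $G(z^0) \le A/4$. Hence
\[
  JG(z) \le JA/4 + A\log(4C_0L) = JA/2.
\]
Let $U = \{e : z_e = \log2\}$. The sets $U\cap S_z$ and $U-S_z$ have the same law, and $g$ is subadditive. So $4a(U)-A \le g(U) \le 2G(z) \le A$, and thus $a(U) \le A/2$. For $e \notin U$, stationarity gives $z_e\partial_e G(z) = a(e)/J$.

Second, compare $z$ with $z/4$. By the monotonicity of $G$ and of its derivatives,
\[
  \frac14\sum_e z_e\partial_e G(z/2) \le G(z/2)-G(z/4) \le G(z)-G(z/4) \le \frac{A\log4}{J}.
\]
So $\sum_e z_e\partial_e G(z/2) \le 6A/J$. The set $U' = \{e : z_e\partial_e G(z/2) > 48a(e)/J\}$ therefore has $a(U') \le A/8$. By \eqref{eq:second}, the set $V' = V-U-U'$ has the required properties.
\end{proof}

\end{document}
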